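# A Short Proof of the Extended Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Horn and Martinez showed that approximate empirical risk minimization, followed by a hold-out test, obeys an Occam-type sample-complexity bound in Haussler's learning model. We give a short proof of their theorem from first principles, with the same constants. A single exponential inequality serves for both the training sample and the test sample, and no uniform convergence theorem is assumed.

## 1. Introduction

A learner that fits its data with a small hypothesis can expect to predict well, even if a somewhat smaller hypothesis would have fit too. Blumer et al. [1] proved this form of Occam's Razor for noise-free classification. Van Horn and Martinez [11] carried it over to Haussler's model [4], which allows noise and arbitrary bounded losses. Their learner runs an approximate minimizer under a geometric sequence of size bounds and chooses among the results on held-out data.

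Their proof imports two uniform convergence theorems from Haussler and inverts each in a separate lemma. It then divides the permitted error and failure probability using eight tuned weights.

In this paper we replace both theorems by one inequality, which follows from a swapping argument and the inequalities of Jensen and Markov. It is strong enough that the inversion lemmas and the weights are no longer needed. The only other ingredient is Sauer's lemma, whose short proof we include. We obtain the whole of Theorem 5 of [11], with one hypothesis weakened.

## 2. Background

### 2.1. Haussler's model

Examples $z=(x,y)$ are drawn independently from an unknown distribution $D$ on $X\times Y$. A hypothesis $h:X\to Y'$ suffers the loss $f_h(z)=l(h(x),y)$, where $l:Y'\times Y\to[0,M]$ is fixed. The *risk* $\mathbf r(h)$ is the mean of $f_h$ under $D$. The *empirical risk* $\hat{\mathbf r}(h;\bar z)$ is its average over a sample $\bar z$. We make the customary assumption, also needed for the results of [4] used in [11], that the events and functions we consider are measurable.

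For $\nu>0$ and $r,s\ge 0$, the relative distance and its one-sided version are

$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s},\qquad d'_\nu(r,s)=d_\nu(r,\max\{r,s\}).$$

Thus $d_\nu(r,s)$ is the larger of $d'_\nu(r,s)$ and $d'_\nu(s,r)$. For $0<\alpha<1$, clearing the denominator gives

$$d'_\nu(r,s)\le\alpha\iff s+\frac\nu2\le Q(\alpha)\Big(r+\frac\nu2\Big),\qquad\text{where } Q(\alpha)=\frac{1+\alpha}{1-\alpha}. \tag{1}$$

Given examples $z_1,\dots,z_k$ and real thresholds $t_1,\dots,t_k$, the *pattern* of $h$ is the vector in $\{0,1\}^k$ whose $i$th bit is 1 exactly when $f_h(z_i)>t_i$. For a set $G$ of hypotheses, let $N_G(k)$ be the largest number of patterns it produces, over all choices of $k$ examples and thresholds. Clearly $N_G(k)\le|G|$. The *pseudodimension* $\mathrm{pdim}(G)$ is the supremum of the $k$ for which $N_G(k)=2^k$.

### 2.2. Earlier work

The proof in [11] rests on Theorems 1 and 7 of [4]. Both bound the probability that some hypothesis has empirical and true risks more than $\beta$ apart in $d_\nu$, on a sample of size $m$. The first treats finite classes and has exponent $\beta^2\nu m/M$. The second treats classes of finite pseudodimension, is proved through covering and packing numbers, and has exponent $\beta^2\nu m/(8M)$. With these exponents, the argument of [11] reaches its constant 55 by splitting the error in the proportions $1:4:1:\sqrt2$, since $(6+\sqrt2)^2\approx54.97$. Lemma 2 below has exponent $2\beta^2\nu m/M$ in both cases, so equal shares suffice.

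The ideas in Lemma 2 have earlier sources. Swapping with a second sample is due to Vapnik and Chervonenkis [12]. For classification, Catoni [2, Lemmas 2.2 and 4.1] uses the same affine exponent as we do, and integrates out the second sample by Jensen's inequality. The offset processes of [5, 13] are related. Random thresholds occur in the classical packing bounds [4, 6].

The closest result is that of Portier [7, Theorem 3], who combines random thresholds, Jensen's inequality and swapping to bound relative deviations of real-valued functions in terms of $N_G(2m)$. His exponent has a square root in the denominator. It therefore needs a separate convexity lemma and a side condition on the parameters, and the result would still have to be converted to $d_\nu$. Lemma 2 uses the thresholds as he does, but with Catoni's exponent. This avoids all three steps, because the condition $d_\nu>\beta$ is itself a pair of affine inequalities.

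From [11] we keep the choice of a good size bound and the comparison of the output with the candidate of that size, as in the usual analysis of hold-out methods [3]. We know of no other proof of their theorem. An extended version of [11] is Chapter 3 of [10], which we have not consulted.

## 3. Summary of Results

The following definitions are those of [11].

**Definition 1** *A hypothesis space $H=\bigcup_{i\ge1}H_i$ is* stratified by dimension *if $H_1\subseteq H_2\subseteq\cdots$ and each $H_i$ has pseudodimension at most $i$. The least $i$ with $h\in H_i$ is written $\mathrm{siz}(h)$.*

**Definition 2** *Fix $0\le a<1$ and a nondecreasing, polynomially bounded function $p\ge1$. A* loose ERM algorithm for $H$ with bound $p(s)m^a$ *maps a sample $\bar z$ of size $m$ and an integer $1\le i\le m$ to a hypothesis $A(\bar z,i)\in H_i$. The empirical risk of this hypothesis must be no larger than that of any $h\in H$ with $p(\mathrm{siz}(h))\,m^a<i+1$.*

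**Definition 3** *Fix $0<c<1$ and $0<\rho\le1$, and put $C=1/\ln(1/c)$. Given $m$ examples, the algorithm $\mathrm{HO}[A,c,\rho]$ proceeds as follows.*

1. *The first $m_1=\lfloor m/(1+\rho)\rfloor$ examples become the training sample $\bar z_1$. The other $m_2=m-m_1$ become the test sample $\bar z_2$.*
2. *The* candidates *are $h_i=A(\bar z_1,\lfloor m_1c^i\rfloor)$ for the integers $1\le i\le C\ln m_1$.*
3. *The output is a candidate of least empirical risk on $\bar z_2$.*

The result to be proved is that, for every $n$, the output's risk exceeds the best risk in $H_n$ by at most $\alpha$ in the sense of $d'_\nu$, with probability at least $1-\delta$. For fixed $a,c,\rho$ and $M$, the number of examples required is

$$O\Big((\alpha^2\nu)^{-1}\ln\delta^{-1}+\big((\alpha^2\nu)^{-1}\,p(n)\ln(\alpha\nu)^{-1}\big)^{\frac1{1-a}}\Big).$$

Theorem 3 gives the explicit bound.

## 4. Proof of Result

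We need two lemmas. The first is a convenient form of Sauer's lemma [8, 9, 12], proved by the standard induction.

**Lemma 1** *If $\mathrm{pdim}(G)\le n$ and $w\ge1$, then $N_G(k)\le w^n(1+1/w)^k$.*

**Proof.** A set $V\subseteq\{0,1\}^k$ *shatters* a set of coordinates if it realizes every bit string on them. We show by induction on $k$, for all $n\ge0$, that $|V|\le w^n(1+1/w)^k$ whenever $V$ shatters no $n+1$ coordinates. The case $k=0$ is trivial.

Delete the last coordinate. Let $V'$ be the set of resulting vectors, and $V''$ the set of those that arise twice. Then $V'$ shatters no $n+1$ coordinates, and $V''$ shatters no $n$ coordinates (so it is empty if $n=0$). Hence

$$|V|=|V'|+|V''|\le(w^n+w^{n-1})(1+1/w)^{k-1}=w^n(1+1/w)^k.\qquad\square$$

Call a sample $\bar z$ *$\beta$-accurate for $G$* if $d_\nu(\hat{\mathbf r}(h;\bar z),\mathbf r(h))\le\beta$ for every $h\in G$. The second lemma bounds the chance that this fails.

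**Lemma 2** *Let $G$ be a set of hypotheses, let $\beta,\nu>0$, and let $\bar z$ consist of $m$ independent examples from $D$. Then*

$$\mathbf{Pr}[\bar z\text{ is not }\beta\text{-accurate for }G]\le 2N_G(2m)\,e^{-2\beta^2\nu m/M}.$$

**Proof.** Extend $\bar z=z_1,\dots,z_m$ to $2m$ independent examples. Independently of these, draw independent thresholds $t_1,\dots,t_{2m}$ uniformly from $[0,M]$. Let $V$ be the resulting set of patterns of $G$. For $\lambda=\pm2\beta$ and $b\in\{0,1\}^{2m}$, put

$$S_\lambda(b)=\sum_{i=1}^m\Big[\lambda(b_{m+i}-b_i)-\frac{\lambda^2}2(b_{m+i}+b_i)\Big],\qquad W_\lambda=\sum_{b\in V}e^{S_\lambda(b)}.$$

Swapping $(z_i,t_i)$ with $(z_{m+i},t_{m+i})$ preserves the joint distribution, and swaps bits $i$ and $m+i$ in every pattern. Averaging over all $2^m$ combinations of swaps gives

$$\mathbf E\,W_\lambda=\mathbf E\sum_{b\in V}\ \prod_{i=1}^m\cosh\big(\lambda(b_{m+i}-b_i)\big)\,e^{-\lambda^2(b_{m+i}+b_i)/2}\le N_G(2m).$$

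The inequality holds because each factor is at most 1. This is clear when the two bits agree, and when they differ it says that $\cosh\lambda\le e^{\lambda^2/2}$.

Now fix $\bar z$ and $h\in G$, and write $r=\mathbf r(h)$ and $\hat r=\hat{\mathbf r}(h;\bar z)$. Bit $i$ of the pattern of $h$ has conditional mean $f_h(z_i)/M$ if $i\le m$, and $r/M$ if $i>m$. This pattern contributes one term to $W_\lambda$, and $S_\lambda$ is affine, so Jensen's inequality gives

$$\mathbf E[W_\lambda\mid\bar z]\ge\exp\Big(\frac mM\big[\lambda(r-\hat r)-2\beta^2(r+\hat r)\big]\Big).$$

If $d_\nu(\hat r,r)>\beta$, then $|r-\hat r|>\beta(\nu+r+\hat r)$, so for one of the two values of $\lambda$ the right side exceeds $e^{2\beta^2\nu m/M}$. The left side does not depend on $h$ and has mean at most $N_G(2m)$. Markov's inequality, applied once for each $\lambda$, completes the proof. $\square$

We can now prove the theorem of Van Horn and Martinez.

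**Theorem 3** *(Theorem 5 of [11].) Suppose $H$ is stratified by dimension and $A$ is a loose ERM algorithm for $H$ with bound $p(s)m^a$. Fix an integer $n\ge1$, and put $r_0=\inf_{h\in H_n}\mathbf r(h)$. For $c,\alpha\in(0,1)$, $\rho,\delta\in(0,1]$ and $0<\nu\le8M$, define*

$$K=\frac{55M}{\alpha^2\nu},\qquad C=\frac1{\ln(1/c)},\qquad u=\frac{81M}{\alpha\nu},\qquad L=\ln(u\ln u),$$

$$B=\max\Big\{\frac K\rho\Big(0.44+\ln\ln\frac K\rho\Big),\ \ \frac K\rho\ln\frac{2(C+6)}\delta,\ \ \Big(\frac Kc\,p(n)L\Big)^{\frac1{1-a}}\Big\}.$$

*If $\mathrm{HO}[A,c,\rho]$ receives $m\ge(1+\rho)(B+1)$ independent examples from $D$, then its output $h_{out}$ satisfies*

$$\mathbf{Pr}[d'_\nu(r_0,\mathbf r(h_{out}))>\alpha]\le\delta.$$

The statement in [11] also assumes $c\ge0.05$, which we do not need. Since $L$ and $\ln\ln(K/\rho)$ are both $O(\ln(\alpha\nu)^{-1})$, the bound $B$ has the order given in Section 3.

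**Proof.** We have $m_1\ge B$ and $m_2\ge\rho m_1$. Put $\tau=\rho m_1/K$ and $\sigma=p(n)m_1^a\ge1$. The three terms of $B$ give, in order,

$$\ln(K/\rho)\le e^\tau,\qquad 2(C+6)e^{-\tau}\le\delta,\qquad \frac\sigma c\le\frac{m_1}{KL}. \tag{2}$$

From $\nu\le8M$ and $\alpha<1$ we get $K>6$, $u>10$ and $2K\le u^2$. Hence $L\ge\ln u>1$ and $2K\le e^{2L}$.

Below, "accurate" means $(\alpha/5)$-accurate. Since $2(\alpha/5)^2\nu/M\ge4/K$, Lemma 2 shows that a sample of size $k$ fails to be accurate for $G$ with probability at most

$$2N_G(2k)\,e^{-4k/K}. \tag{3}$$

*A good candidate.* Let $q=Q(\alpha/5)>1$, and choose $h_*\in H_n$ with $\mathbf r(h_*)+\nu/2\le q\,(r_0+\nu/2)$. Let $j$ be the largest integer with $m_1c^j\ge\sigma$. Then $j\ge1$ by (2), and $j\le C\ln m_1$ because $\sigma\ge1$. So $h_j$ is a candidate. Its size bound $n'=\lfloor m_1c^j\rfloor$ satisfies

$$\sigma<n'+1\qquad\text{and}\qquad n'<\frac\sigma c\le\frac{m_1}{KL}.$$

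By Definition 2, $h_j\in H_{n'}$ and $\hat{\mathbf r}(h_j;\bar z_1)\le\hat{\mathbf r}(h_*;\bar z_1)$.

*The training sample.* Lemma 1 with $w=2K$ gives

$$N_{H_{n'}}(2m_1)\le(2K)^{n'}e^{m_1/K}\le e^{2Ln'+m_1/K}\le e^{3m_1/K}.$$

Adding $h_*$ adds at most one pattern. By (3), $\bar z_1$ fails to be accurate for $H_{n'}\cup\{h_*\}$ with probability at most

$$2(e^{3m_1/K}+1)\,e^{-4m_1/K}\le4e^{-m_1/K}\le4e^{-\tau}.$$

*The test sample.* The candidates are independent of $\bar z_2$, so we may condition on them. By (2), their number is at most

$$C\ln m_1=C\big(\ln(K/\rho)+\ln\tau\big)\le C(e^\tau+\tau)\le Ce^{2\tau}.$$

By (3) and $m_2/K\ge\tau$, the sample $\bar z_2$ fails to be accurate for them with probability at most $2Ce^{2\tau}e^{-4\tau}\le2Ce^{-\tau}$.

*Conclusion.* The two failure probabilities sum to at most $(2C+4)e^{-\tau}\le\delta$, by (2). Suppose that neither failure occurs. Write $R(h)=\mathbf r(h)+\nu/2$ and $R_i(h)=\hat{\mathbf r}(h;\bar z_i)+\nu/2$. By (1), $R(h)$ and $R_i(h)$ are within a factor $q$ of each other whenever $\bar z_i$ is accurate for $h$. Also $R_2(h_{out})\le R_2(h_j)$ and $R_1(h_j)\le R_1(h_*)$. Therefore

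$$R(h_{out})\le qR_2(h_{out})\le qR_2(h_j)\le q^3R_1(h_j)\le q^3R_1(h_*)\le q^4R(h_*)\le q^5\Big(r_0+\frac\nu2\Big).$$

The series $\ln Q(\alpha)=2(\alpha+\alpha^3/3+\alpha^5/5+\cdots)$ shows that $q^5\le Q(\alpha)$. By (1), $d'_\nu(r_0,\mathbf r(h_{out}))\le\alpha$. $\square$
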